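\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The sharp Ehrhard--Gr\"unbaum inequality\\ for sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ehrhard--Gr\"unbaum inequality of Fradelizi, Langharst, Liu, Mar\'in Sola and Tang gives the least Gaussian measure that a convex set of given Gaussian measure can have on one side of a hyperplane through its Gaussian barycenter. We solve the same problem for sections through the barycenter, of any positive dimension. Our bound is sharp for all admissible values of the Gaussian measures of the set and of the section. Unless the section has full measure, the only extremal sets are half-spaces and products of a circular cone with a subspace. In particular, the Ehrhard--Gr\"unbaum bound holds unchanged for every such section. This gives an optimal dimension-free estimate, whereas the estimate derived from log-concavity decays exponentially with the codimension.

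The first step of the proof applies to general measures under a concavity assumption. It also extends the sharp inequality for sections of Myroshnychenko, Stephen and Zhang to full-dimensional $s$-concave probability measures with $-1<s<0$.
\end{abstract}

\tableofcontents

\medskip
\noindent{\small Keywords: Gr\"unbaum's inequality, sections, Gaussian barycenter, Ehrhard's inequality, circular cones, $s$-concave measures.}

\section{Introduction}

By a theorem of Gr\"unbaum \cite{Gr}, a half-space that contains the barycenter of a convex body in $\R^n$ contains at least the fraction $(n/(n+1))^n$ of its volume. Fradelizi, Meyer and Yaskin \cite{FMY} asked for the corresponding fraction when the body is replaced by a section through its barycenter. Gr\"unbaum's theorem gives no answer, since the section usually has a different barycenter. The question was settled by Myroshnychenko, Stephen and Zhang \cite{MSZ}, after work on projections \cite{SZ} and on restrictions of log-concave functions to lines \cite{MNRY}. They proved that
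\begin{equation}\label{eq:MSZ}
\int_{E\cap H^-}\psi\ \geq\ \left(\frac{kp+1}{(n+1)p+1}\right)^{\frac{kp+1}{p}}\int_E\psi
\end{equation}
for every $p$-concave probability density $\psi$ on $\R^n$ with $p>0$. Here $E$ is a $k$-dimensional affine subspace, $H$ is a hyperplane not containing $E$, both pass through the barycenter of $\psi$, and $H^-$ is a closed half-space bounded by $H$. We write $m=n-k$ for the codimension of $E$. In the log-concave limit $p\to0$, the constant becomes $e^{-m-1}$. More recent developments concern non-central cuts \cite{LY}, metric measure spaces \cite{BOS}, the sphere \cite{MRTY} and entropy \cite{FGR}.

Our starting point is the work of Fradelizi, Langharst, Liu, Mar\'in Sola and Tang \cite{FLLMT}. Let $\mu$ be a measure with density, let $t=\mu(K)\in(0,\infty)$, and let $H$ pass through the barycenter
\[
g_\mu(K)=\frac1t\int_K z\,d\mu(z).
\]
Theorem 1.1 of \cite{FLLMT} asserts that
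\begin{equation}\label{eq:FLLMT}
F\big(\mu(K\cap H^-)\big)\geq\frac1t\int_0^tF(v)\,dv
\end{equation}
if $F$ is continuous and strictly increasing, and its composition with the distribution function of $\mu|_K$ in the direction of the outer normal of $H^-$ is concave on its support. For the standard Gaussian measure $\gamma_n$ and a convex set $K$, they deduced the \emph{Ehrhard--Gr\"unbaum inequality} \cite[Theorem 1.3]{FLLMT}
\begin{equation}\label{eq:EG}
\gamma_n(K\cap H^-)\geq\Phi\left(-\frac{I_\gamma(t)}{t}\right),
\end{equation}
in which half-spaces are extremal. As usual, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $I_\gamma=\varphi\circ\Phi^{-1}$. The aim of this paper is to find the sharp form of \eqref{eq:EG} for sections.

We choose orthonormal coordinates $(x,y)\in\R^m\times\R^k$, with $m\geq0$ and $k\geq1$, in which $E$ is parallel to the second factor. If the barycenter is $(\bar x,\bar y)$, then there is a unit vector $u\in\R^k$ such that
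\begin{equation}\label{eq:coord}
E=\{\bar x\}\times\R^k,\qquad E\cap H^-=\{(\bar x,y):\langle y,u\rangle\leq\langle\bar y,u\rangle\}.
\end{equation}
Suppose that $d\mu(x,y)=d\mu_x(y)\,d\nu(x)$, where $\nu$ has a density on $\R^m$ and the measures $\mu_x$ have jointly measurable densities on $\R^k$. If $m=0$, then $\nu$ is the unit mass. With $K_x=\{y:(x,y)\in K\}$, we put
\begin{equation}\label{eq:G}
\theta(x)=\mu_x(K_x),\qquad G(x,r)=\mu_x\big(\{y\in K_x:\langle y,u\rangle\leq r\}\big).
\end{equation}
Thus $G(\bar x,\langle\bar y,u\rangle)$ is the measure of $K\cap E\cap H^-$. Our first result extends \eqref{eq:FLLMT}.

\begin{thm}\label{t:general}
Let $K\subset\R^n$ be a Borel set with $t=\mu(K)\in(0,\infty)$ whose barycenter $(\bar x,\bar y)$ exists. Let $T\in(0,\infty]$ be an upper bound for $\theta$, and let $F:(0,T)\to\R$ be continuous and strictly increasing, with $\int_{\R^m}\int_0^{\theta(x)}|F(v)|\,dv\,d\nu(x)<\infty$.

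Suppose that $F\circ G$ is defined and concave on an open convex set $D\subset\R^{m+1}$ which contains $(x,\langle y,u\rangle)$ for $\mu$-almost every $(x,y)\in K$. Then
\begin{equation}\label{eq:general}
F\big(G(\bar x,\langle\bar y,u\rangle)\big)\geq\frac1t\int_{\R^m}\int_0^{\theta(x)}F(v)\,dv\,d\nu(x).
\end{equation}
Equality holds if and only if $F\circ G$ agrees with one affine function at $(x,\langle y,u\rangle)$ for $\mu$-almost every $(x,y)\in K$.

If $\nu$ is a probability measure, the right-hand side of \eqref{eq:general} is at least $\frac1t\int_0^tF(v)\,dv$, with equality if and only if $\theta=t$ holds $\nu$-almost everywhere.
\end{thm}

Decreasing functions $F$ are covered by passing to $-F$. To obtain the sharp bound for a section of given measure, one still has to minimize the right-hand side of \eqref{eq:general} over the possible profiles $\theta$. For the Gaussian measure, this is where most of the work lies.

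Let $\gamma_E$ be the probability measure on $E$ with density proportional to $e^{-|z|^2/2}$. In the coordinates \eqref{eq:coord}, it is $\gamma_k$. For $m\geq1$, $a\in\R$ and $b\geq0$, consider the circular cone
\[
C_{a,b}=\{(x,r)\in\R^m\times\R:\ r<a-b|x|\},
\]
which is a half-space when $b=0$. Given $0<t\leq q<1$, there is exactly one pair $(a,b)$ such that
\begin{equation}\label{eq:ab}
\Phi(a)=q,\qquad \gamma_{m+1}(C_{a,b})=\int_{\R^m}\Phi(a-b|x|)\,d\gamma_m(x)=t.
\end{equation}
We define
\[
I_m(t,q)=\int_{\R^m}\varphi(a-b|x|)\,d\gamma_m(x),
\]
so that the Gaussian barycenter of $C_{a,b}$ is $(0,-I_m(t,q)/t)$. If $q=t$, then $b=0$ and $I_m(t,t)=I_\gamma(t)$; we keep these values when $m=0$. The following is our main result.

\begin{thm}\label{t:main}
Let $K\subset\R^n$ be a convex set with non-empty interior. Let $E$ be an affine subspace of codimension $m\in\{0,\dots,n-1\}$ and let $H\not\supset E$ be a hyperplane, both passing through the Gaussian barycenter of $K$. Set
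\[
t=\gamma_n(K),\qquad q=\gamma_E(K\cap E).
\]
Then $t\leq q$. If $q=1$, then $\gamma_E(K\cap E\cap H^-)=\frac12$. If $q<1$, then
\begin{equation}\label{eq:main}
\gamma_E(K\cap E\cap H^-)\ \geq\ \Phi\left(-\frac{I_m(t,q)}{t}\right)\ \geq\ \Phi\left(-\frac{I_\gamma(t)}{t}\right).
\end{equation}
The first inequality is an equality if and only if, in the coordinates \eqref{eq:coord} and with $a,b$ given by \eqref{eq:ab},
\begin{equation}\label{eq:extremal}
\operatorname{int}K=\{(x,y):\ \langle y,u\rangle<a-b|x|\}.
\end{equation}
The second is an equality if and only if $q=t$. For $m\geq1$, every pair $0<t\leq q<1$ arises from a set of the form \eqref{eq:extremal}.
\end{thm}

For $m=0$, this is \eqref{eq:EG} with its equality case. For $m\geq1$, the theorem shows that the same bound holds on every section through the barycenter, down to chords, and it gives the exact gain when $q>t$. The set \eqref{eq:extremal} is a copy of $C_{a,b}\times\R^{k-1}$. Its axis passes through the origin, so equality forces $E$ to be a linear subspace.

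We can now answer the Gaussian form of the question in \cite{FMY}. For $m\geq1$ and $t\in(0,1)$, set
\begin{equation}\label{eq:cm}
c_m(t)=\inf_{t\leq q<1}\ \frac1q\,\Phi\left(-\frac{I_m(t,q)}{t}\right).
\end{equation}

\begin{cor}\label{c:ratio}
In the setting of Theorem~\ref{t:main}, with $m\geq1$ and $t<1$,
\begin{equation}\label{eq:ratio}
\gamma_E(K\cap E\cap H^-)\geq c_m(t)\,\gamma_E(K\cap E),
\end{equation}
and equality is attained for every $n>m$ and $t\in(0,1)$. Moreover:
\begin{enumerate}
\item $c_m(t)$ is non-increasing in $m$, and $\lim_{m\to\infty}c_m(t)=\Phi(-I_\gamma(t)/t)$;
\item $c_m(t)$ is strictly increasing in $t$, and $\lim_{t\to0}c_m(t)=e^{-m-1}$;
\item with $\Lambda=1+\min\{m,\log(1/t)\}$, one has $e^{-\Lambda}\leq c_m(t)\leq e^{-\Lambda/40}$.
\end{enumerate}
\end{cor}

To our knowledge, the best constant previously available in \eqref{eq:ratio} was $e^{-m-1}$, which comes from log-concavity. By item 2, $c_m(t)$ is larger for all $m$ and $t$. By item 1, the best constant that does not depend on the dimensions is exactly $\Phi(-I_\gamma(t)/t)$. For instance, if $\gamma_n(K)=\frac12$, then each side of $H$ carries more than $21\%$ of the section in every codimension, while $e^{-m-1}<0.14$ already for $m=1$. We do not have a closed formula for the minimizing $q$ in \eqref{eq:cm}.

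Our last result concerns $s$-concave measures. For $p<0$, a function $\psi\geq0$ is $p$-concave if $\{\psi>0\}$ is convex and $\psi^p$ is convex on it; $0$-concave means log-concave. By Borell's theorem \cite{Bor}, for $s\leq0$ the full-dimensional $s$-concave probability measures on $\R^n$ are those with a $p$-concave density, where $p=s/(1-ns)$.

\begin{thm}\label{t:s}
Let $-1<s<0$, let $p=s/(1-ns)$, and let $\psi$ be a $p$-concave probability density on $\R^n$. Let $E$ be an affine subspace of codimension $m\in\{0,\dots,n-1\}$ and let $H\not\supset E$ be a hyperplane, both passing through the barycenter of $\psi$. Then
\begin{equation}\label{eq:s}
\int_{E\cap H^-}\psi\ \geq\ \left(\frac{1-ms}{1+s}\right)^{\frac{1-ms}{s}}\int_E\psi ,
\end{equation}
and equality is attained for all $n$, $m$ and $s$.
\end{thm}

When $m=0$, this is the inequality of \cite{BOS} and \cite[Theorem 1.4]{FLLMT} for negative $s$. Written in terms of $p$, the constant is the one in \eqref{eq:MSZ}. No positive constant exists for $s\leq-1$, even when $m=0$ \cite[Proposition 1.5]{FLLMT}. We do not classify the equality cases of \eqref{eq:s}.

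Let us describe the origin of the methods. Theorem~\ref{t:general} is obtained by applying the Jensen argument of \cite{FLLMT} to all parallel sections at once. A related use of the inequalities of Ehrhard and Jensen goes back to Kwapie\'n \cite{Kw}. The estimate $t\leq q$ is the Gaussian form of an inequality of Spingarn \cite{Sp}, and we prove it as Milman and Pajor do \cite{MP}. The plan of first straightening the fibers and then comparing with a cone appears in \cite{MNRY,MSZ}. There, one may move the barycenter to the origin and shear the cone. Neither operation preserves the Gaussian measure, and we must compare a set in arbitrary position with a cone whose axis passes through the origin. This comparison, Proposition~\ref{p:cone}, is the main new ingredient.

Section~\ref{sec:one} contains the inequalities on the half-line that we need. Theorem~\ref{t:general} and the comparison with cones are proved in Section~\ref{sec:higher}. Section~\ref{sec:gauss} gives the proofs of Theorem~\ref{t:main} and Corollary~\ref{c:ratio}, and Section~\ref{sec:s} that of Theorem~\ref{t:s}.

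\section{One dimensional results}\label{sec:one}

We begin with a classical observation about functions with one change of sign.

\begin{lem}\label{l:cross}
Let $\lambda$ be a measure on $(0,\infty)$ with positive density. Suppose that $f<0$ on $(0,\tau_0)$ and $f>0$ on $(\tau_0,\infty)$ for some $\tau_0>0$. Let $\zeta$ be positive and strictly increasing, and let $f$ and $f\zeta$ be integrable. If $\int f\,d\lambda\geq0$, then $\int f\zeta\,d\lambda>0$.
\end{lem}

\begin{proof}
Write $f\zeta=f\cdot(\zeta-\zeta(\tau_0))+\zeta(\tau_0)f$. The first term is positive away from $\tau_0$.
\end{proof}

Fix an integer $m\geq1$. Integrating the Gaussian density along rays leads to the functions
\[
M_j(\xi)=\int_0^\infty\sigma^je^{\xi\sigma-\sigma^2/2}\,d\sigma,\qquad S(\xi)=\frac{M_m(\xi)}{M_{m+1}(\xi)},\qquad\xi\in\R .
\]
Since $M_j'=M_{j+1}$, each $M_j$ is strictly increasing.

\begin{lem}\label{l:S}
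For every $\xi\in\R$, one has $S'(\xi)<0$, $S(\xi)-\xi S'(\xi)>0$ and $S''(\xi)>0$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Sprime}
S'=1-\frac{M_mM_{m+2}}{M_{m+1}^2}<0 .
\end{equation}
This also gives the second assertion for $\xi\geq0$. An integration by parts yields $(m+1)M_m=M_{m+2}-\xi M_{m+1}$, that is,
\[
(m+1)S=R-\xi,\qquad\text{where } R=M_{m+2}/M_{m+1}.
\]
Let $Y$ be a positive random variable with density proportional to $\sigma^{m+1}e^{\xi\sigma-\sigma^2/2}$. Then $R=\Ex Y$, $R'=\Ex(Y-R)^2>0$ and $R''=\Ex(Y-R)^3$. For $\xi<0$, we obtain $(m+1)(S-\xi S')=R-\xi R'>0$.

It remains to show that $R''>0$. The polynomial
\[
Q(\sigma)=(\sigma-R)^2-\frac{R''}{R'}(\sigma-R)-R'
\]
satisfies $\Ex Q(Y)=\Ex[YQ(Y)]=0$. Hence it changes sign twice on $(0,\infty)$, and $Q(\sigma)=(\sigma-\sigma_1)(\sigma-\sigma_2)$ with $\sigma_1,\sigma_2>0$. The function $Q(\sigma)/\sigma$ differs from $\sigma_1\sigma_2/\sigma$ by an affine function, so
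\[
\sigma_1\sigma_2\,\Ex\frac{Q(Y)}{Y}=\Ex\frac{Q(Y)^2}{Y}>0 .
\]
Integrating by parts once more, we conclude that
\[
-\frac{R''}{R'}=\Ex Q'(Y)=\Ex\left[Q(Y)\left(Y-\xi-\frac{m+1}{Y}\right)\right]=-(m+1)\,\Ex\frac{Q(Y)}{Y}<0.\qedhere
\]
\end{proof}

For the rest of this section, fix $a\in\R$ and $b>0$. We associate with them the positive numbers
\begin{equation}\label{eq:param}
w_*=\frac{b}{\sqrt{1+b^2}},\qquad d=\frac{w_*}{S(aw_*)},\qquad c=-d\,S'(aw_*).
\end{equation}
The numbers $d$ and $c$ will serve as Lagrange multipliers for the measure of a set and for the position of its barycenter. For $w>0$ and a function $f$ of $\tau>0$, we abbreviate
\[
[f]_w=\int_0^\infty f(\tau)\,\tau^m\exp\left(a\tau-\frac{\tau^2}{2w^2}\right)d\tau .
\]
Then $[\tau^j]_w=w^{m+j+1}M_{m+j}(aw)$. By \eqref{eq:Sprime}, $c=w_*M_{m+2}(aw_*)/M_{m+1}(aw_*)-d$. Thus the definitions of $d$ and $c$ can be written as
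\begin{equation}\label{eq:moments}
[\tau-d]_{w_*}=0,\qquad[\tau(\tau-d)]_{w_*}=c\,[\tau]_{w_*}.
\end{equation}

\begin{prop}\label{p:ray}
For $w\in[-1,1]$ and $\kappa\in\R$, let
\begin{align*}
P(w,\kappa)&=w\,M_{m+1}(aw-\kappa)-d\,M_m(aw-\kappa),\\
\widetilde P(w,\kappa)&=P(w,\kappa)+c\kappa\,M_{m+1}(aw-\kappa).
\end{align*}
\begin{enumerate}
\item If $w\leq w_*$, then $\widetilde P(w,\kappa)\leq0$.
\item If $w>w_*$, then $P(w,0)>0$ and
\begin{equation}\label{eq:ray}
\max\{\widetilde P(w,\kappa),0\}\leq P(w,\kappa)+c\kappa\,M_{m+1}(aw).
\end{equation}
The inequality is strict when $\kappa\neq0$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{l:S}, $S$ lies above its tangent at $\xi_*=aw_*$. This means that $d\,S(\xi)\geq w_*-c(\xi-\xi_*)$ for all $\xi$. Hence
\[
\frac{\widetilde P(w,\kappa)}{M_{m+1}(aw-\kappa)}=w+c\kappa-d\,S(aw-\kappa)\leq(1+ca)(w-w_*).
\]
The same lemma gives $1+ca=\big(S(\xi_*)-\xi_*S'(\xi_*)\big)/S(\xi_*)>0$, and item 1 follows.

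Now let $w>w_*$. Note that $[f]_w=[f\zeta_w]_{w_*}$, where
\[
\zeta_w(\tau)=\exp\left(\tfrac12(w_*^{-2}-w^{-2})\tau^2\right)
\]
is strictly increasing. By \eqref{eq:moments} and Lemma~\ref{l:cross}, $w^{m+1}P(w,0)=[\tau-d]_w>0$. In particular, \eqref{eq:ray} holds for $\kappa=0$.

Suppose that $\kappa\neq0$. Since $M_{m+1}$ is strictly increasing, $\kappa M_{m+1}(aw-\kappa)<\kappa M_{m+1}(aw)$. So $\widetilde P(w,\kappa)$ is strictly smaller than the right-hand side of \eqref{eq:ray}, and we only have to prove that this right-hand side is positive. Put $\varepsilon=\kappa/w$. The substitution $\tau=w\sigma$ gives
\[
w^{m+1}\big(P(w,\kappa)+c\kappa M_{m+1}(aw)\big)=[f]_w,\qquad f(\tau)=(\tau-d)e^{-\varepsilon\tau}+c\varepsilon\tau .
\]
For either sign of $\varepsilon$, the function $e^{-\varepsilon\tau}-1+\varepsilon\tau$ is positive and strictly increasing on $(0,\infty)$. Therefore, by \eqref{eq:moments} and Lemma~\ref{l:cross},
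\[
[f]_{w_*}=\big[(\tau-d)(e^{-\varepsilon\tau}-1+\varepsilon\tau)\big]_{w_*}>0 .
\]
Next, $f$ changes sign exactly once, from negative to positive. Indeed, if $\varepsilon>0$, then $e^{\varepsilon\tau}f(\tau)=\tau-d+c\varepsilon\tau e^{\varepsilon\tau}$ increases strictly from $-d$ to $+\infty$. If $\varepsilon<0$, then $f<0$ on $(0,d]$, and $f(\tau)/\tau=(1-d/\tau)e^{|\varepsilon|\tau}-c|\varepsilon|$ increases strictly to $+\infty$ on $[d,\infty)$. A last application of Lemma~\ref{l:cross} gives $[f]_w=[f\zeta_w]_{w_*}>0$.
\end{proof}

The following lemma will allow us to move the axis of a cone to the origin.

\begin{lem}\label{l:shift}
Let $U(\rho)=\int_{b\rho}^\infty(\tau-d)\varphi(a-\tau)\,d\tau$ for $\rho\geq0$. Then, for every $\bar x\in\R^m$,
\[
\int_{\R^m}U(|x-\bar x|)\,d\gamma_m(x)\leq\int_{\R^m}U(|x|)\,d\gamma_m(x).
\]
\end{lem}

\begin{proof}
Let $\chi_N$ denote the norm of a standard Gaussian vector in $\R^N$. We use the classical representation of the non-central chi-square distribution: under $\gamma_m$, the law of $|x-\bar x|$ is the mixture of the laws of $\chi_{m+2j}$, $j\geq0$, with Poisson weights of parameter $|\bar x|^2/2$. As $U$ is bounded, it suffices to prove that $\Ex U(\chi_{N+2})\leq\Ex U(\chi_N)$ for $N\geq m$.

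Integration by parts shows that $\mathbb P(\chi_{N+2}>\rho)-\mathbb P(\chi_N>\rho)=A_N\rho^Ne^{-\rho^2/2}$ for some $A_N>0$. Since $U'(\rho)=-b(b\rho-d)\varphi(a-b\rho)$, we obtain
\[
\Ex U(\chi_N)-\Ex U(\chi_{N+2})=bA_N\int_0^\infty(b\rho-d)\,\varphi(a-b\rho)\,\rho^Ne^{-\rho^2/2}\,d\rho .
\]
Substitute $\tau=b\rho$ and use $1+b^{-2}=w_*^{-2}$. The integral becomes a positive multiple of $[(\tau-d)\tau^{N-m}]_{w_*}$. This vanishes for $N=m$ by \eqref{eq:moments}, and it is positive for $N>m$ by Lemma~\ref{l:cross}.
\end{proof}

\section{Results in higher dimensions}\label{sec:higher}

We first prove the general inequality.

\begin{proof}[Proof of Theorem~\ref{t:general}]
Let $(X,Y)$ have law $\mu|_K/t$ and put $Z=(X,\langle Y,u\rangle)$. Almost surely $Z$ lies in the open convex set $D$, so its mean $(\bar x,\langle\bar y,u\rangle)$ lies in $D$ as well.

Fix $x$ with $0<\theta(x)<\infty$. Since $\mu_x$ has a density, $G(x,\cdot)$ is continuous. It is the distribution function of $\langle y,u\rangle$ under $\mu_x|_{K_x}$. Hence $y\mapsto G(x,\langle y,u\rangle)$ maps $\mu_x|_{K_x}$ to the Lebesgue measure on $(0,\theta(x))$. By Fubini's theorem, $F(G(Z))$ is integrable and
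\[
\Ex F(G(Z))=\frac1t\int_{\R^m}\int_0^{\theta(x)}F(v)\,dv\,d\nu(x).
\]
Let $\ell$ be an affine function with $\ell\geq F\circ G$ on $D$ and equality at $\Ex Z$. Then
\[
F(G(\Ex Z))=\Ex\,\ell(Z)\geq\Ex F(G(Z)),
\]
which is \eqref{eq:general}. Equality implies that $F(G(Z))=\ell(Z)$ almost surely.

Conversely, suppose that $F(G(Z))=\ell_1(Z)$ almost surely, with $\ell_1$ affine. As $Z$ has a density, the concave function $F\circ G-\ell_1$ vanishes on a set of positive Lebesgue measure. Its gradient vanishes at almost every point of this set, so it is non-positive on $D$. Hence $F(G(\Ex Z))\leq\ell_1(\Ex Z)=\Ex F(G(Z))$, and \eqref{eq:general} is an equality.

Finally, $\int\theta\,d\nu=t$, and $v\mapsto\int_0^vF$ is strictly convex. The last assertion is Jensen's inequality for this function.
\end{proof}

We now ask how far the Gaussian barycenter of a convex set can lie directly below a point of the set, when the height of that point and the measure of the set are given.

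\begin{prop}\label{p:cone}
Let $m\geq1$, $a\in\R$ and $b>0$, and let $(0,r_{a,b})$ be the Gaussian barycenter of $C_{a,b}$. Let $L\subset\R^m\times\R$ be an open convex set with $\gamma_{m+1}(L)=\gamma_{m+1}(C_{a,b})$ and with Gaussian barycenter $(\bar x,\bar r)$. If $(\bar x,a)$ belongs to the closure of $L$, then
\[
\bar r\geq r_{a,b},
\]
with equality if and only if $L=C_{a,b}$.
\end{prop}

\begin{proof}
Let $t=\gamma_{m+1}(L)$, take $w_*,d,c$ from \eqref{eq:param}, and consider the affine function
\[
\ell(x,r)=a-r-d+c\,\langle\bar x,x-\bar x\rangle .
\]
The last term has integral zero over $L$, so
\begin{equation}\label{eq:step0}
t(a-\bar r-d)=\int_L\ell\,d\gamma_{m+1}.
\end{equation}
We estimate this integral in polar coordinates centered at $(\bar x,a)$. Write
\[
(x,r)=(\bar x,a)+\sigma\omega,\qquad\sigma>0,\quad\omega=(\omega',-w)\in\s^m,\quad\kappa=\langle\bar x,\omega'\rangle .
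\]
Then $\ell=\sigma(w+c\kappa)-d$, and
\begin{equation}\label{eq:polar}
d\gamma_{m+1}=B\,\sigma^me^{(aw-\kappa)\sigma-\sigma^2/2}\,d\sigma\,d\omega,\qquad B=(2\pi)^{-\frac{m+1}2}e^{-\frac{|\bar x|^2+a^2}2}.
\end{equation}
By convexity, the ray with direction $\omega$ meets $L$ in an interval $0<\sigma<\sigma_\omega$, where $\sigma_\omega\in[0,\infty]$. Along the ray, $\ell$ is negative at first and changes sign at most once. Its integral over an initial interval is therefore largest when the interval is empty or is the whole ray:
\begin{equation}\label{eq:step1}
\int_0^{\sigma_\omega}\big(\sigma(w+c\kappa)-d\big)\sigma^me^{(aw-\kappa)\sigma-\sigma^2/2}\,d\sigma\leq\max\{\widetilde P(w,\kappa),0\}.
\end{equation}
If $\widetilde P(w,\kappa)>0$, equality requires $\sigma_\omega=\infty$.

Integrate \eqref{eq:step1} over $\s^m$ and apply Proposition~\ref{p:ray}. This gives
\begin{equation}\label{eq:step2}
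\int_L\ell\,d\gamma_{m+1}\leq B\int_{\{w>w_*\}}\big(P(w,\kappa)+c\kappa M_{m+1}(aw)\big)\,d\omega=B\int_{\{w>w_*\}}P(w,\kappa)\,d\omega ,
\end{equation}
because $\kappa M_{m+1}(aw)$ is odd in $\omega'$. The condition $w>w_*$ is equivalent to $w>b|\omega'|$, so the corresponding rays fill the translated cone $C_{a,b}+(\bar x,0)$. By \eqref{eq:polar}, the right-hand side of \eqref{eq:step2} equals
\[
\int_{C_{a,b}+(\bar x,0)}(a-r-d)\,d\gamma_{m+1}=\int_{\R^m}U(|x-\bar x|)\,d\gamma_m(x).
\]
By Lemma~\ref{l:shift}, this is at most
\[
\int_{\R^m}U(|x|)\,d\gamma_m(x)=\int_{C_{a,b}}(a-r-d)\,d\gamma_{m+1}=t(a-r_{a,b}-d).
\]
Comparing with \eqref{eq:step0}, we obtain $\bar r\geq r_{a,b}$.

Suppose that $\bar r=r_{a,b}$. If $\bar x\neq0$, then $\kappa\neq0$ for almost every $\omega$, and \eqref{eq:step2} is strict by Proposition~\ref{p:ray}. So $\bar x=0$. Moreover, \eqref{eq:step1} is an equality for almost every $\omega$. Since $\widetilde P(w,0)=P(w,0)>0$ for $w>w_*$, we get $\sigma_\omega=\infty$ for almost every such direction. Thus $L$ contains $C_{a,b}$ up to a null set. The two sets are open and convex and have the same measure, so they coincide. The converse is immediate.
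\end{proof}

\section{The Gaussian measure}\label{sec:gauss}

We use Ehrhard's inequality \cite{Eh1} in the following form. If $A_0,A_1$ are non-empty open convex proper subsets of $\R^k$ and $\lambda\in(0,1)$, then
\begin{equation}\label{eq:Ehrhard}
\Phi^{-1}\big(\gamma_k((1-\lambda)A_0+\lambda A_1)\big)\geq(1-\lambda)\Phi^{-1}(\gamma_k(A_0))+\lambda\Phi^{-1}(\gamma_k(A_1)).
\end{equation}
Equality holds only if $A_0=A_1$ or if both sets are half-spaces with the same outer normal \cite{Eh2}; see also \cite{SvH}.

\subsection{The inequalities in Theorem~\ref{t:main}}\label{sec:ineq}

The barycenter is an interior point of $K$. Replacing $K$ by its interior thus changes $K$ by a $\gamma_n$-null set and $K\cap E$ by a $\gamma_E$-null set, and we assume that $K$ is open. We use \eqref{eq:coord} and \eqref{eq:G} with $\nu=\gamma_m$ and $\mu_x=\gamma_k$, so that $q=\theta(\bar x)$. The sets
\begin{equation}\label{eq:OmegaD}
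\Omega=\{x:K_x\neq\emptyset\},\qquad D=\{(x,\langle y,u\rangle):(x,y)\in K\}
\end{equation}
are open and convex.

Suppose that $\theta(x)=1$ for some $x$. Then $K_x=\R^k$, and since $K$ is open and convex, $K=\Omega\times\R^k$. In this case $q=1$ and $\bar y=0$, so $\gamma_E(K\cap E\cap H^-)=\frac12$. This settles the case $q=1$.

From now on $q<1$, and hence $0<\theta<1$ on $\Omega$. For $(x,r)\in D$, let $K_{x,r}=\{y\in K_x:\langle y,u\rangle<r\}$, a non-empty open convex set of measure $G(x,r)$. The convexity of $K$ gives
\begin{equation}\label{eq:incl}
(1-\lambda)K_{x_0,r_0}+\lambda K_{x_1,r_1}\subset K_{(1-\lambda)x_0+\lambda x_1,\,(1-\lambda)r_0+\lambda r_1},
\end{equation}
and a similar inclusion holds for the sets $K_x$. By \eqref{eq:Ehrhard}, $\Phi^{-1}\circ G$ is concave on $D$ and $h=\Phi^{-1}\circ\theta$ is concave on $\Omega$. The function $\Phi^{-1}$ is integrable on $(0,1)$, with $\int_0^v\Phi^{-1}=-I_\gamma(v)$. Theorem~\ref{t:general} therefore yields
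\begin{equation}\label{eq:first}
\gamma_E(K\cap E\cap H^-)\geq\Phi(\bar r),\qquad\text{where}\quad\bar r=-\frac1t\int_\Omega\varphi(h(x))\,d\gamma_m(x).
\end{equation}
Consider the Ehrhard symmetral
\[
L=\{(x,r):x\in\Omega,\ r<h(x)\}.
\]
It is open and convex, its Gaussian measure is $t$, and its Gaussian barycenter is $(\bar x,\bar r)$. Since $h(\bar x)=\Phi^{-1}(q)=a$, the point $(\bar x,a)$ lies in its closure.

Next, $\log\theta=\log\Phi\circ h$ is concave on $\Omega$. Apply Jensen's inequality first to this function and then to the strictly convex function $v\log v$:
\begin{equation}\label{eq:Spingarn}
\log q\geq\frac1t\int_\Omega\theta\log\theta\,d\gamma_m\geq\log t .
\end{equation}
So $t\leq q$, and $b$ is defined by \eqref{eq:ab}. We claim that
\begin{equation}\label{eq:second}
\bar r\geq-\frac{I_m(t,q)}{t},\qquad\text{with equality if and only if }L=C_{a,b}.
\end{equation}
If $q>t$, then $m\geq1$ and $b>0$, and this is Proposition~\ref{p:cone}. If $q=t$, equality in \eqref{eq:Spingarn} shows that $\theta=t$ almost everywhere on $\R^m$. Then $\Omega=\R^m$ and $h\equiv a$, so $L=C_{a,0}=\{r<a\}$ and \eqref{eq:second} holds with equality.

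The first inequality in \eqref{eq:main} follows from \eqref{eq:first} and \eqref{eq:second}. For the second, the strict concavity of $I_\gamma$ gives
\[
I_m(t,q)=\int_{\R^m}I_\gamma\big(\Phi(a-b|x|)\big)\,d\gamma_m(x)\leq I_\gamma(t),
\]
with equality exactly when $b=0$, that is, when $q=t$.\qed

\subsection{Equality characterization}

Suppose that the first inequality in \eqref{eq:main} is an equality. Then $L=C_{a,b}$ by \eqref{eq:second}, so $\Omega=\R^m$ and $h(x)=a-b|x|$. There is also equality in \eqref{eq:first}. The image of $\gamma_n|_K$ in $D$ charges every non-empty open subset of $D$, and $\Phi^{-1}\circ G$ is continuous there. By Theorem~\ref{t:general}, $\Phi^{-1}\circ G$ is affine on $D$.

Fix $x$, and let $r_0<r_1$ belong to the open interval $\{r:(x,r)\in D\}$. By \eqref{eq:incl}, the sets $K_{x,r_0}$ and $K_{x,r_1}$ give equality in \eqref{eq:Ehrhard}. They are distinct, so they are half-spaces. As $\langle y,u\rangle$ is bounded above on them, their outer normal is $u$. Taking the union over $r_1$, we see that $K_x$ is a half-space with outer normal $u$. Its measure is $\Phi(h(x))$, whence
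\[
K_x=\{y:\langle y,u\rangle<a-b|x|\}.
\]
This is \eqref{eq:extremal}.

Conversely, take any $a\in\R$ and $b\geq0$, and define $t,q$ by \eqref{eq:ab}. The set \eqref{eq:extremal} has measure $t$ and barycenter $(0,-t^{-1}I_m(t,q)\,u)$. Its section by $E=\{0\}\times\R^k$ is $\{\langle y,u\rangle<a\}$, which has measure $q$. The part of this section below the barycenter has measure $\Phi(-I_m(t,q)/t)$. This completes the proof of Theorem~\ref{t:main}.\qed

\subsection{The best constants}

\begin{proof}[Proof of Corollary~\ref{c:ratio}]
We first show that the infimum in \eqref{eq:cm} is attained and is less than $\frac12$. The function being minimized is continuous in $q$. As $q\to1$, we have $a\to\infty$, and \eqref{eq:ab} forces $b\to\infty$. The density of $|x|$ under $\gamma_m$ is bounded, so $I_m(t,q)=O(1/b)$, and the function tends to $\frac12$.

Its value at $q=t$ is smaller. Indeed, $I_\gamma(\frac t2+v)>I_\gamma(\frac t2-v)$ for $0<v<\frac t2$, because $t<1$. Hence $\Phi^{-1}(\frac t2+v)+\Phi^{-1}(\frac t2-v)$ is strictly decreasing in $v$, and
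\[
-\frac{I_\gamma(t)}t=\frac1t\int_0^t\Phi^{-1}(v)\,dv<\Phi^{-1}\left(\frac t2\right).
\]
Now \eqref{eq:ratio}, including the case $q=1$, and the existence of extremal sets follow from Theorem~\ref{t:main}.

\emph{Item 1.} Replacing $K$, $E$, $H$ by $\R\times K$, $\{0\}\times E$, $\R\times H$ raises the codimension by one and preserves all the measures involved. Thus $c_{m+1}(t)\leq c_m(t)$. By \eqref{eq:main}, $c_m(t)\geq\Phi(-I_\gamma(t)/t)$.

Fix $q\in(t,1)$, and let $(a,b_m)$ solve \eqref{eq:ab}. Under $\gamma_m$, $|x|/\sqrt m$ tends to $1$ in probability. Since the integral in \eqref{eq:ab} is monotone in $b$, it follows that $b_m\sqrt m\to a-\Phi^{-1}(t)$. So $a-b_m|x|\to\Phi^{-1}(t)$ in probability, and $I_m(t,q)\to I_\gamma(t)$. Hence $\lim_mc_m(t)\leq q^{-1}\Phi(-I_\gamma(t)/t)$, and we let $q\to1$.

\emph{Item 2.} Formula \eqref{eq:polar} with $\bar x=0$ shows that, for $b\geq0$, the height $r_{a,b}$ of the barycenter of $C_{a,b}$ satisfies
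\begin{equation}\label{eq:average}
a-r_{a,b}=\frac{\int_{\{w>w_*\}}\frac{w}{S(aw)}\,M_m(aw)\,d\omega}{\int_{\{w>w_*\}}M_m(aw)\,d\omega},\qquad w_*=\frac b{\sqrt{1+b^2}} .
\end{equation}
By Lemma~\ref{l:S}, $w/S(aw)$ is strictly increasing in $w$. Therefore $r_{a,b}$ is strictly decreasing in $b$, and it tends to $a-1/S(a)$ as $b\to\infty$. The function in \eqref{eq:cm} equals $\Phi(r_{a,b})/\Phi(a)$. If we start from a minimizer and decrease $t$ while keeping $a$ fixed, then $b$ increases and this ratio decreases strictly. So $c_m$ is strictly increasing, and
\[
\lim_{t\to0}c_m(t)\leq\frac{\Phi(a-1/S(a))}{\Phi(a)}\qquad\text{for every }a\in\R .
\]
As $a\to-\infty$, we have $M_j(a)\sim j!\,|a|^{-j-1}$, so $|a|/S(a)\to m+1$. Since $\Phi(a)\sim\varphi(a)/|a|$, the right-hand side tends to $e^{-m-1}$. The opposite bound $c_m(t)\geq e^{-m-1}$ is the log-concave case of \eqref{eq:MSZ}. It also follows by applying Theorem~\ref{t:s} to the density of $\gamma_n|_K/t$ and letting $s\to0$.

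\emph{Item 3.} As observed in \cite{FLLMT}, the concavity of $\log\Phi$ gives
\[
\log\Phi\left(\frac1t\int_0^t\Phi^{-1}(v)\,dv\right)\geq\frac1t\int_0^t\log v\,dv=\log t-1 .
\]
With items 1 and 2, this yields $c_m(t)\geq\max\{t/e,e^{-m-1}\}=e^{-\Lambda}$.

For the upper bound, let $j\geq1$ and consider the cone $C_{0,1}$ in $\R^{j+1}$. It contains $(-1,1)^j\times(-\sqrt j-1,-\sqrt j)$, so its measure $t_j$ is at least $e^{-j}\varphi(\sqrt j+1)\geq e^{-4j}$. From $M_{j+1}(0)=jM_{j-1}(0)$ and $M_j^2\leq M_{j-1}M_{j+1}$, we get $M_{j+1}(0)/M_j(0)\geq\sqrt j$. Thus \eqref{eq:average} gives $r_{0,1}\leq-\sqrt{j/2}$, and
\[
c_j(t_j)\leq2\Phi\big(-\sqrt{j/2}\big)\leq e^{-j/4}.
\]
Now take $j=\min\{m,\lfloor\frac14\log(1/t)\rfloor\}$, so that $\Lambda\leq5(j+1)$. If $j\geq1$, then $t\leq t_j$, and monotonicity gives $c_m(t)\leq e^{-j/4}\leq e^{-\Lambda/40}$. If $j=0$, then $c_m(t)<\frac12<e^{-\Lambda/40}$.
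\end{proof}

\section{The proof of Theorem~\ref{t:s}}\label{sec:s}

We need two known facts. First, a $p$-concave probability density with $-1/n<p<0$ satisfies $\psi(z)\leq C(1+|z|)^{1/p}$ for some constant $C$ \cite{Bob}. In our case $-1/p=n-1/s>n+1$, so the barycenter exists. Second, by the Borell--Brascamp--Lieb inequality \cite{Bor,BL}, integrating a $p$-concave function in $k$ of its variables, with $p>-1/k$, gives a $\frac p{1+kp}$-concave function of the others, provided that the integrals are finite.

Put $\beta=m-1/s$. Then $\beta>m+1$ and $\frac p{1+kp}=-\frac1\beta$, and the constant in \eqref{eq:s} equals
\[
\left(\frac{\beta-m-1}{\beta}\right)^{\beta}.
\]

\subsection{The inequality}

Translate the barycenter to the origin, and let $K$ be the interior of $\{\psi>0\}$. As in Section~\ref{sec:ineq}, the boundary of $K$ can be ignored. We use \eqref{eq:coord}, \eqref{eq:G} and \eqref{eq:OmegaD}, with $\nu$ the Lebesgue measure and $d\mu_x=\psi(x,y)\,dy$. The first fact gives $\theta(x)\leq C'(1+|x|)^{-\beta}$. By the second, $G^{-1/\beta}$ is convex on $D$ and $h=\theta^{-1/\beta}$ is convex on $\Omega$. We have
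\[
\int_\Omega h^{-\beta}\,dx=1,\qquad A:=\int_\Omega h^{1-\beta}\,dx<\infty .
\]
Theorem~\ref{t:general} with $F(v)=-v^{-1/\beta}$ gives
\begin{equation}\label{eq:s1}
G(0,0)^{-1/\beta}\leq\frac\beta{\beta-1}\,A .
\end{equation}
We bound $A$ by a dilation argument, in the spirit of \cite{Fr}. For $\lambda\in(0,1)$, we have $\lambda\Omega\subset\Omega$ and $h(\lambda x)\leq h(x)+(1-\lambda)(h(0)-h(x))$. The function $v^{1-\beta}$ is decreasing and lies above its tangents, so
\[
A\geq\lambda^m\int_\Omega h(\lambda x)^{1-\beta}\,dx\geq\lambda^m\Big(A+(\beta-1)(1-\lambda)\big(A-h(0)\big)\Big).
\]
Subtract $\lambda^mA$, divide by $1-\lambda$ and let $\lambda\to1$. We obtain $mA\geq(\beta-1)(A-h(0))$. Together with \eqref{eq:s1}, this gives
\[
G(0,0)^{-1/\beta}\leq\frac\beta{\beta-m-1}\,\theta(0)^{-1/\beta}.
\]
Since $G(0,0)=\int_{E\cap H^-}\psi$ and $\theta(0)=\int_E\psi$, this is \eqref{eq:s}.

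\subsection{An extremal density}

Write the points of $\R^n$ as $(x,y',v)\in\R^m\times\R^{k-1}\times\R$. Let $\psi$ be proportional to $v^{1/p}$ on the convex set $\{v>1+|x|,\ |y'|<v\}$ and zero elsewhere. Then $\psi^p$ is linear on this set, so $\psi$ is $p$-concave. Since $1/p+k=-\beta$, the marginal density of $v$ is proportional to $(v-1)^mv^{-\beta-1}$ on $(1,\infty)$. By the formula for the Beta integral, its mean is $\bar v=\beta/(\beta-m-1)$, and the barycenter of $\psi$ is $(0,0,\bar v)$. For $E=\{x=0\}$ and $H^-=\{v\geq\bar v\}$,
\[
\frac{\int_{E\cap H^-}\psi}{\int_E\psi}=\frac{\int_{\bar v}^\infty v^{-\beta-1}\,dv}{\int_1^\infty v^{-\beta-1}\,dv}=\left(\frac{\beta-m-1}\beta\right)^\beta .
\]
So equality holds in \eqref{eq:s}.\qed

\begin{thebibliography}{99}

\bibitem{Bob} S. G. Bobkov, \emph{Large deviations and isoperimetry over convex probability measures with heavy tails}, Electron. J. Probab. 12 (2007), 1072--1100.

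\bibitem{Bor} C. Borell, \emph{Convex set functions in $d$-space}, Period. Math. Hungar. 6 (1975), 111--136.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976), 366--389.

\bibitem{BOS} V.-E. Brunel, S. Ohta and J. Serres, \emph{A generalization of Gr\"unbaum's inequality in $\mathrm{RCD}(0,N)$-spaces}, arXiv:2408.15030.

\bibitem{Eh1} A. Ehrhard, \emph{Sym\'etrisation dans l'espace de Gauss}, Math. Scand. 53 (1983), 281--301.

\bibitem{Eh2} A. Ehrhard, \emph{\'El\'ements extr\'emaux pour les in\'egalit\'es de Brunn--Minkowski gaussiennes}, Ann. Inst. H. Poincar\'e Probab. Statist. 22 (1986), 149--168.

\bibitem{Fr} M. Fradelizi, \emph{Sections of convex bodies through their centroid}, Arch. Math. 69 (1997), 515--522.

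\bibitem{FGR} M. Fradelizi, L. Gavalakis and M. Rapaport, \emph{Entropic analogues of Gr\"unbaum's inequality}, arXiv:2607.23269.

\bibitem{FLLMT} M. Fradelizi, D. Langharst, J. Liu, F. Mar\'in Sola and S. Tang, \emph{Gr\"unbaum's inequality for Gaussian and convex probability measures}, arXiv:2507.06759.

\bibitem{FMY} M. Fradelizi, M. Meyer and V. Yaskin, \emph{On the volume of sections of a convex body by cones}, Proc. Amer. Math. Soc. 145 (2017), 3153--3164.

\bibitem{Gr} B. Gr\"unbaum, \emph{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific J. Math. 10 (1960), 1257--1261.

\bibitem{Kw} S. Kwapie\'n, \emph{A remark on the median and the expectation of convex functions of Gaussian vectors}, in: Probability in Banach Spaces 9, Birkh\"auser, 1994, 271--272.

\bibitem{LY} B. Letwin and V. Yaskin, \emph{A generalization of Gr\"unbaum's inequality}, arXiv:2410.04741.

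\bibitem{MNRY} M. Meyer, F. Nazarov, D. Ryabogin and V. Yaskin, \emph{Gr\"unbaum-type inequality for log-concave functions}, Bull. Lond. Math. Soc. 50 (2018), 745--752.

\bibitem{MP} V. D. Milman and A. Pajor, \emph{Entropy and asymptotic geometry of non-symmetric convex bodies}, Adv. Math. 152 (2000), 314--335.

\bibitem{MRTY} S. Myroshnychenko, D. Ryabogin, K. Tatarko and V. Yaskin, \emph{The spherical Gr\"unbaum inequality}, arXiv:2607.16924.

\bibitem{MSZ} S. Myroshnychenko, M. Stephen and N. Zhang, \emph{Gr\"unbaum's inequality for sections}, J. Funct. Anal. 275 (2018), 2516--2537.

\bibitem{SvH} Y. Shenfeld and R. van Handel, \emph{The equality cases of the Ehrhard--Borell inequality}, Adv. Math. 331 (2018), 339--386.

\bibitem{Sp} J. E. Spingarn, \emph{An inequality for sections and projections of a convex set}, Proc. Amer. Math. Soc. 118 (1993), 1219--1224.

\bibitem{SZ} M. Stephen and N. Zhang, \emph{Gr\"unbaum's inequality for projections}, J. Funct. Anal. 272 (2017), 2628--2640.

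\end{thebibliography}

\end{document}
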